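# Slowest Networks for the Fastest Distributed Consensus Averaging Problem: Chains of Rhombuses Are Asymptotically Extremal

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Optimal weights for distributed averaging have been computed for many particular topologies. This paper asks how slow averaging can remain after the weights have been optimized, when only the size and the connectivity of the network are prescribed.**

**The worst case is determined asymptotically, with its exact constant, for fixed symmetric weights on simple graphs. Among $k$-edge-connected networks with $n$ nodes and $k=o(n)$, the largest optimal relaxation time is asymptotic to $2n^2/(k\pi^2)$ for weights of arbitrary sign, and to $4n^2/((k+1)\pi^2)$ for nonnegative weights. Both values are attained by chains of rhombuses of order $k$ whose middle nodes are joined to one another. For nonnegative weights and fixed $k\ge2$, every asymptotically extremal network consists of such rhombuses, apart from $o(n)$ nodes. Sharp constants are also obtained for minimum degree $3\le d=o(n)$, for vertex connectivity $c=o(\sqrt n)$, and for the class of all regular networks of even order. The proofs combine a sharp inequality for flows in simple graphs with a reduction of the dual semidefinite program to one dimension.**

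## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a weighted combination of its own value and those of its neighbors. Choosing the weights for the best convergence rate is the Fastest Distributed Consensus (FDC) problem of Xiao and Boyd [1]. With nonnegative weights it is the Fastest Mixing Markov Chain (FMMC) problem [2]. Both are semidefinite programs.

Analytical work on these programs has mostly treated one topology at a time. The path was solved in [3]. Jafarizadeh [4] studied the Chain of Rhombus (CR) network, observed that replacing a node of a path by parallel nodes can accelerate consensus, and proposed extending the study of such bottlenecks to general topologies. For general networks the worst optimal relaxation time has order $n^2$ [5, 6], and the FMMC time is related to vertex conductance by a Cheeger inequality with a quadratic and logarithmic loss [7].

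Sharp extremal constants have been studied mainly for prescribed weights. Fiedler [8] bounded algebraic connectivity in terms of edge connectivity, and Berkolaiko et al. [9] developed such bounds for combinatorial and metric graphs. Aldous and Fill [10] conjectured that simple random walk on a regular graph has relaxation time at most $(3/2+o(1))n^2/\pi^2$; see [11, 12] for work on this conjecture and its minimum-degree counterpart.

The present paper solves the corresponding extremal problems for optimized weights, to leading order, under constraints on edge connectivity, minimum degree or vertex connectivity. The topology of [4] turns out to be the worst case. For example, the CR network with rhombuses of order two is asymptotically the slowest of all bridgeless networks, for both FDC and FMMC.

The proof has two main steps. The first bounds the optimized resistance of a part of the network by a sharp multiple of its number of nodes. It uses traffic equilibria [13] and an interval picture related to Schramm's square tilings [14]. Bounds on the size of flows in simple graphs [15, 16] are its closest precursors.

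The second step addresses the fact that resistance controls scalar test functions, whereas the dual variables of FDC and FMMC are vector valued. The general comparison between the two loses a logarithmic factor [7]. We show that nothing is lost at the extremal scale, because the dual vectors accumulate on a rectifiable curve. This step adapts moat packings [17] and Cheeger's approximation argument for upper gradients [18].

Section II collects the preliminaries and Section III states the results. Section IV contains the proofs, with the minimum-degree estimates placed in Appendix A. Section V concludes.

## II. PRELIMINARIES

Throughout, a network $G=(V,E)$ is a finite, simple, connected graph with $n\ge2$ nodes.

### *A. Distributed Consensus*

A real matrix $W$ is *admissible* if $W=W^T$, $W\mathbf1=\mathbf1$, and $W_{uv}=0$ for distinct nonadjacent $u,v$. The convergence factor of the iteration $x(t+1)=Wx(t)$ is the second largest eigenvalue modulus
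$$SLEM(W)=\|W-\mathbf1\mathbf1^T/n\|_2 .$$
The optimal relaxation time for FDC is
$$T(G)=\frac1{1-\min_W SLEM(W)},$$
where $W$ ranges over admissible matrices. The FMMC time $T_+(G)$ is defined in the same way, with all entries of $W$ required to be nonnegative. For admissible $W$ and $f:V\to\mathbf R$ with mean $\bar f$,
$$f^T(I-W)f=\sum_{uv\in E}W_{uv}(f(u)-f(v))^2\ge(1-SLEM(W))\sum_v(f(v)-\bar f)^2. \tag{1}$$

### *B. Semidefinite Programming and Layouts*

Let $p\in\{1,2\}$. A *$p$-layout* consists of positions $f:V\to\mathbf R^D$, in any dimension, and radii $r:V\to[0,\infty)$ such that
$$\|f(u)-f(v)\|\le(r_u^p+r_v^p)^{1/p}\qquad(uv\in E).$$
The layout is *scalar* if $D=1$. Write
$$\|r\|^2=\sum_vr_v^2,\qquad \operatorname{sd}(f)^2=\frac1n\sum_v\|f(v)-\bar f\|^2,\qquad \kappa_p(G)=\sup\frac{n\operatorname{sd}(f)^2}{\|r\|^2},$$
with the supremum over $p$-layouts having $r\ne0$. The following is a form of the usual geometric duality; for $p=2$ it goes back to Roch [19].

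**Lemma 1.** *$T(G)\le(\kappa_1(G)+1)/2$ and $T_+(G)\le\kappa_2(G)+1/2$.*

*Proof.* Consider Laplacians $L$ with edge weights $w\ge0$. For $p=1$ impose $L\preceq I$, and for $p=2$ impose $\sum_uw_{uv}\le1$ at every node $v$. We have
$$\lambda_2(L)=\min\{\operatorname{Tr}LZ:\ Z\succeq0,\ Z\mathbf1=0,\ \operatorname{Tr}Z=1\}.$$
Apply the minimax theorem and write $Z$ as a Gram matrix. This gives $f$ with $n\operatorname{sd}(f)^2=1$ and
$$\max_w\lambda_2(L)=\max_w\sum_{uv}w_{uv}\|f(u)-f(v)\|^2 .$$

For $p=2$, linear programming duality expresses the right side as $\|r\|^2$ for a $2$-layout $(f,r)$. For $p=1$, semidefinite duality applies because small positive weights are strictly feasible. It expresses the right side as $\sum_v\|h(v)\|^2$, where $\|h(u)-h(v)\|\ge\|f(u)-f(v)\|$ on edges. Then $r_v=\|h(v)\|$ gives a $1$-layout.

Thus some feasible $L$ has all its eigenvalues on $\mathbf1^\perp$ in $[1/\kappa_p,\,p]$. Take $W=I-2L/(p+1/\kappa_p)$, which is nonnegative when $p=2$. ∎

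### *C. Equilibrium Flows*

Let $V=A\sqcup U\sqcup B$, where $A$ and $B$ are nonempty and no edge joins them. A *crossing* is a path in $U$ from a neighbor of $A$ to a neighbor of $B$. For a random crossing $P$, put
$$x_v=\Pr(v\in P),\qquad x_{uv}=\Pr(uv\in P).$$
Note that $\sum_ux_{uv}\le2x_v$.

**Lemma 2.** *Let $\lambda:[0,1]\to[0,\infty)$ be continuous and nondecreasing. There are a random crossing and numbers $a_v\in[0,\infty]$, $v\in U$, with the following properties. Put*
$$\ell_v=\lambda(x_v),\qquad b_v=a_v+\ell_v,\qquad I_v=[a_v,b_v],\qquad \Lambda=\sum_vx_v\ell_v .$$

1. *Adjacent $u,v\in U$ satisfy $a_v\le b_u$, so their intervals meet.*
2. *In $U$, neighbors of $A$ have $a_v=0$ and neighbors of $B$ have $b_v\ge\Lambda$.*
3. *Along every crossing of positive probability, the intervals tile $[0,\Lambda]$ in order. Consequently*
$$\sum_{a_v<y\le b_v}x_v=1\quad(0<y\le\Lambda),\qquad \sum_{a_v\le y<b_v}x_v=1\quad(0\le y<\Lambda). \tag{2}$$
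4. *Every finite $a_v$ is zero or the right endpoint of an interval of positive length.*

*Proof.* As in [13], choose the law of $P$ to minimize $\sum_v\int_0^{x_v}\lambda$. By first-order optimality, every crossing of positive probability has minimum length $\sum_{v\in P}\ell_v$. Taking expectations shows that this length is $\Lambda$.

Let $a_v$ be the least length of a path in $U$ from a neighbor of $A$ to $v$, not counting $\ell_v$. Set $a_v=\infty$ if there is no such path. The four assertions follow from the triangle inequality and the fact that initial segments of shortest paths are shortest. ∎

## III. MAIN RESULTS

This section states the results. All proofs are given in Section IV and Appendix A.

### *A. Worst-Case Relaxation Times*

A *layered network* is a sequence of cliques in which consecutive cliques are completely joined.

- Repeating the layer sizes $(1,k)$ gives the CR network with rhombuses of order $k$, with the middle nodes of each rhombus joined to one another.
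- Repeating $(1,d-1,1)$ gives such rhombuses, of order $d-1$, connected by bridges.

| Class of networks | $\alpha$ for $T$ | $\alpha$ for $T_+$ | Extremal layer sizes |
|---|---|---|---|
| $k$-edge-connected, $k\ge1$ | $\dfrac2k$ | $\dfrac4{k+1}$ | $(1,k)$ |
| minimum degree at least $d$, $d\ge3$ | $\dfrac{2(2d-1)}{d^2-1}$ | $\dfrac{3+2\sqrt2}{d+1}$ | $(1,d-1,1)$ |
| $c$-vertex-connected, $c\ge1$ | $\dfrac2{c^2}$ | $\dfrac2{c^2}$ | $(c)$ |

Table 1. Sharp constants. The layer sizes are repeated periodically and modified at the two ends.

**Theorem 1.** *For each class in Table 1, the maximum of $T$, respectively $T_+$, over its networks with $n$ nodes is*
$$(1+o(1))\,\frac{\alpha n^2}{\pi^2}$$
*as $\alpha n\to\infty$. The parameters may therefore vary with $n$, provided $k=o(n)$, $d=o(n)$ or $c=o(\sqrt n)$. For odd $d$ and even $n$, the second row is attained by $d$-regular networks.*

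For $k=2$ the edges between middle nodes are unnecessary, and the CR network of [4] with all orders equal to two is itself asymptotically extremal.

A connected regular network with $n\ge3$ is either a cycle, which is 2-vertex-connected, or has minimum degree at least three. Theorem 1 therefore answers the optimal-weight version of the Aldous–Fill question.

**Corollary 1.** *Every connected regular network satisfies*
$$T(G)\le\Big(\frac54+o(1)\Big)\frac{n^2}{\pi^2},\qquad T_+(G)\le\Big(\frac{3+2\sqrt2}4+o(1)\Big)\frac{n^2}{\pi^2}.$$
*For even $n\to\infty$, cubic networks attain both constants.*

### *B. Structure of the Slowest Networks*

A *rhombus of order $k$ in $G$* consists of two nonadjacent ending nodes and $k$ middle nodes. Each middle node is adjacent to both ending nodes and has no neighbor outside the rhombus. Edges between middle nodes are allowed. A *joint* is a cut node that is an ending node of two such rhombuses and whose neighbors are exactly their $2k$ middle nodes.

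**Theorem 2.** *Fix $k\ge2$. Suppose a sequence of $k$-edge-connected networks with $n\to\infty$ satisfies*
$$T_+(G)=(1+o(1))\frac{4n^2}{(k+1)\pi^2}.$$
*Then all but $o(n)$ nodes are joints or neighbors of joints.*

The analogous statement for $T$ is false. A chain of cliques $K_{k+1}$, in which consecutive cliques share one node, also attains $\alpha=2/k$ (Section IV-D).

### *C. A General Upper Bound*

Let $\omega_v\ge0$ be node weights, and write $\omega(U)=\sum_{v\in U}\omega_v$. We say that $G$ satisfies the *slab inequality for $(p,\omega)$* if, for every scalar $p$-layout $(g,r)$ and all $\min g\le s<t\le\max g$,
$$t-s\le\Big(\omega(U)\sum_{v\in U}r_v^2\Big)^{1/2}+14\|r\|,\qquad U=\{v:s<g(v)<t\}. \tag{3}$$

**Theorem 3.** *Fix $p\in\{1,2\}$ and $\varepsilon\in[0,1]$. Suppose that $G$ satisfies the slab inequality for $(p,\omega)$, where $\omega_v\le\rho$ for all $v$ and $\omega(V)\le(1-\varepsilon)\rho n$. Then*
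$$\kappa_p(G)\le\Big(1-\frac{\varepsilon^3}2+o(1)\Big)\frac{\rho n^2}{\pi^2},$$
*where $o(1)\to0$ as $\rho n\to\infty$, uniformly in $G$ and $\omega$.*

## IV. PROOFS OF MAIN RESULTS

### *A. Slab Inequalities from Connectivity*

Given $g,s,t$ as in (3), put $A=\{g\le s\}$ and $B=\{g\ge t\}$. Along an edge, $g$ changes by at most $2\|r\|$. Hence (3) is immediate if an edge joins $A$ to $B$, and we assume that none does.

Call $R$ a *resistance bound* for the slab if
$$t-s\le\Big(R\sum_{v\in U}r_v^2\Big)^{1/2}+10\|r\|. \tag{4}$$
To prove (3), it suffices to find a resistance bound $R\le\omega(U)+16$.

Every random crossing satisfies
$$t-s\le4\|r\|+\sum_{uv}x_{uv}(r_u^p+r_v^p)^{1/p}.$$
By the Cauchy–Schwarz inequality and $\sum_ux_{uv}\le2x_v$, the following are resistance bounds for $p=1$ and $p=2$, respectively:
$$R_1=4\sum_vx_v^2,\qquad R_2=2\sum_{uv}x_{uv}\max(x_u,x_v). \tag{5}$$
For the second bound we used
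$$\sum_{x_{uv}>0}\frac{x_{uv}(r_u^2+r_v^2)}{2\max(x_u,x_v)}\le\sum_{v\in U}r_v^2 .$$

If $G$ is $c$-vertex-connected, Menger's theorem gives $c$ disjoint crossings. Choosing one uniformly yields
$$R_1\le\frac{4|U|}{c^2},\qquad R_2\le\frac{2|U|}{c^2}. \tag{6}$$

For edge connectivity we need the following inequality.

**Lemma 3.** *If $G$ is $k$-edge-connected, the random crossing of Lemma 2 for $\lambda(x)=\max(kx,1)$ satisfies*
$$\Lambda=\sum_v\max(kx_v^2,x_v)\le|U|+k .$$

*Proof.* The function
$$F(y)=y-\#\{v\in U:b_v<y\}$$
is upper semicontinuous on $[0,\Lambda]$. Let $y$ be its smallest maximizer. If $y\le k$, then $\Lambda-|U|\le F(\Lambda)\le F(y)\le k$, as required.

Suppose $y>k$, and let $S=A\cup\{v\in U:b_v<y\}$. Since $\ell_v\le k$, the set $S$ contains every neighbor of $A$. It contains no neighbor of $B$. So each edge leaving $S$ joins nodes $u,v\in U$ with
$$a_v\le b_u<y\le b_v .$$

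Fix an outer endpoint $v$ of such an edge. Because $G$ is simple, the number of edges from $S$ to $v$ is at most
$$\#\{u:a_v\le b_u<y\}=(y-a_v)-\big(F(y)-F(a_v)\big)<\ell_v .$$
This number is a positive integer, so $\ell_v>1$ and therefore $\ell_v=kx_v$. Summing over $v$ and using (2), we find that fewer than $k$ edges leave $S$. This contradicts $k$-edge-connectivity. ∎

If $x_u\ge x_v$, then $(k+1)x_u\le kx_u+1\le\ell_u+\ell_v$. Lemma 3 and (5) now give
$$R_1\le\frac{4\Lambda}k\le\frac{4|U|}k+4,\qquad R_2\le\frac{4\Lambda}{k+1}\le\frac{4|U|}{k+1}+4. \tag{7}$$

### *B. Proof of Theorem 3 for Scalar Layouts*

Put $m=\rho n$ and $\sigma^2=(1-\varepsilon^3/2)/\pi^2$.

**Lemma 4.** *Under the hypotheses of Theorem 3, every scalar $p$-layout satisfies*
$$\operatorname{sd}(g)^2\le(\sigma^2+o(1))\,m\|r\|^2,$$
*uniformly as $m\to\infty$.*

*Proof.* Normalize so that $m\|r\|^2=1$. Sort the values as $g_1\le\dots\le g_n$. Let $Q(y)=g_{\lceil ny\rceil}$ for $0<y\le1$, and let $Q(0)=g_1$. Set $J=\lceil m^{1/4}\rceil$ and $s_j=Q(j/J)$. The slabs $U_j=\{s_{j-1}<g<s_j\}$ are disjoint and have at most $n/J$ nodes each.

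Let $h$ interpolate linearly between the values $h(j/J)=s_j$. On the $j$-th subinterval of $[0,1]$ define
$$w=\frac{J\,\omega(U_j)}m,\qquad e=Jm\sum_{v\in U_j}r_v^2 .$$
Then $0\le w\le1$, $\int w\le1-\varepsilon$ and $\int e\le1$. By (3),
$$0\le h'\le\sqrt{we}+14Jm^{-1/2}.$$
In particular $\|h'\|_2\le1+o(1)$. Since $|Q-h|\le h'/J$, we have $\operatorname{sd}(g)^2=\operatorname{Var}(h)+o(1)$.

Expanding $h$ in a cosine series gives
$$\pi^2\operatorname{Var}(h)\le\frac14\|h'\|_2^2+\frac34\Big(\int_0^1h'(y)\sqrt2\sin\pi y\,dy\Big)^2 .$$
By the Cauchy–Schwarz inequality, the last square is at most $\int2w\sin^2\pi y\,dy+o(1)$. This integral is largest when the deficit $1-w$ is placed at the two ends of $[0,1]$. Using $\sin\pi y\ge2y$ on $[0,1/2]$, we get
$$\int_0^12w\sin^2\pi y\,dy\le1-4\int_0^{\varepsilon/2}\sin^2\pi y\,dy\le1-\frac23\varepsilon^3 .$$
The lemma follows. ∎

### *C. Reduction to One Dimension*

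We first show that the slab inequality limits the length of a layout in any dimension.

**Lemma 5.** *Under the hypotheses of Theorem 3, let $(f,r)$ be a $p$-layout with $m\|r\|^2=1$. Every set $Y$ of $M$ points of $f(V)$ has a Euclidean spanning tree of length at most $2+56Mm^{-1/2}$.*

*Proof.* For $s\ge0$, join the points of $Y$ at distance at most $2s$. As $s$ varies, fewer than $2M$ different components occur. Each component $C\ne Y$ exists for $s$ in an interval $[s_C,t_C)$. By Kruskal's algorithm, the minimum spanning tree has length
$$2\int_0^\infty(\text{number of components}-1)\,ds\le2\sum_{C\ne Y}(t_C-s_C).$$

The function $g_C(v)=\operatorname{dist}(f(v),C)$, with the radii $r$, is a scalar $p$-layout. Its minimum is zero, and its maximum is at least $\operatorname{dist}(C,Y\setminus C)=2t_C$.

The slabs $\{s_C<g_C<t_C\}$ are pairwise disjoint. Indeed, if $v$ lies in the slab of $C$, then $s=g_C(v)$ is the distance from $f(v)$ to $Y$, and $C$ is the component at time $s$ containing the nearest points. Thus $v$ determines $C$.

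Summing (3) over these slabs and applying the Cauchy–Schwarz inequality gives $\sum_C(t_C-s_C)\le1+28Mm^{-1/2}$. ∎

The next lemma says that near a rectifiable curve, the squared slopes of all the coordinates add up to about one. Superscripts denote coordinates.

**Lemma 6.** *Let $X\subset\mathbf R^D$ be a compact subset of the image of a Lipschitz curve $\gamma:[0,1]\to\mathbf R^D$. Let $\nu$ be a Borel probability measure on $X$, and let $\delta>0$. There are continuous positive functions $\phi_1,\dots,\phi_D$ on $\mathbf R^D$ and a number $\delta'>0$ such that*
$$\sum_i\int\phi_i^2\,d\nu\le1+\delta$$
*and*
$$|z_l^i-z_0^i|\le\delta+\sum_{j<l}\phi_i(z_j)\|z_{j+1}-z_j\|\qquad(1\le i\le D) \tag{8}$$
*for every sequence $z_0,\dots,z_l$ within distance $\delta'$ of $X$ whose steps have length at most $\delta'$.*

*Proof.* For $z\in X$, let $s(z)=\min\gamma^{-1}(z)$, and let $\tau(z)$ be the unit vector in the direction of $\gamma'(s(z))$. Where this derivative is zero or undefined, use a fixed unit vector. The field $\tau$ is Borel. By the area formula [20], the exceptional points form a set $X_0$ of one-dimensional Hausdorff measure zero.

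Let $\beta:[0,1]\to X$ be Lipschitz. The area formula also gives $\beta'=0$ almost everywhere on $\beta^{-1}(X_0)$. A solution $(s,t)$ of $\gamma(s)=\beta(t)$ at which the two derivatives exist and are linearly independent is an isolated solution, so there are only countably many of these. Hence $\beta'(t)$ is a multiple of $\tau(\beta(t))$ for almost every $t$, and
$$|\beta^i(1)-\beta^i(0)|\le\int_0^1|\tau^i(\beta)|\,\|\beta'\|\,dt. \tag{9}$$

By the Vitali–Carathéodory theorem [21, Theorem 2.25], an integrable function has lower semicontinuous majorants with arbitrarily close integrals. Since $\sum_i(\tau^i)^2=1$, we can choose bounded lower semicontinuous functions $\psi_i\ge|\tau^i|$ on $X$, bounded below by some $c_0>0$, with $\sum_i\int\psi_i^2\,d\nu\le1+\delta$. Define
$$\phi_{i,q}(z)=\min_{y\in X}\big(\psi_i(y)+q\|z-y\|\big).$$
These functions are Lipschitz, at least $c_0$, and nondecreasing in $q$. On $X$ they increase to $\psi_i$.

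We claim that $\phi_i=\phi_{i,q}$ and $\delta'=1/q$ work for some $q$. Otherwise, for one index $i$ and arbitrarily large $q$, there are sequences violating (8). Their lengths are at most $(\operatorname{diam}X+2)/c_0$. Parametrize the corresponding polygons at constant speed. A subsequence converges uniformly to a Lipschitz curve $\beta$ in $X$. For each fixed $q_0$, lower semicontinuity of weighted length gives
$$\delta+\int_0^1\phi_{i,q_0}(\beta)\|\beta'\|\,dt\le|\beta^i(1)-\beta^i(0)| .$$
Letting $q_0\to\infty$ contradicts (9). ∎

*Proof of Theorem 3.* Suppose the theorem fails. Then there are $\xi>0$ and a sequence of networks satisfying its hypotheses, with $m\to\infty$, that carry layouts with
$$m\|r\|^2=1,\qquad \operatorname{sd}(f)\ge\sigma+2\xi .$$

Fix an integer $D\ge3/\xi$. By Lemma 5, a maximal subset of $f(V)$ with mutual distances greater than $\xi$ eventually has at most $D$ points. Project $f$ orthogonally onto their affine span. This preserves the layout constraints and moves each point by at most $\xi$. We may therefore assume that $f$ takes values in the fixed space $\mathbf R^D$, that $0\in f(V)$, and that
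$$\operatorname{sd}(f)\ge\sigma+\xi. \tag{10}$$

Lemma 5 bounds the diameters of the sets $f(V)$. Pass to a subsequence along which they converge in Hausdorff distance to a compact set $X$. We may also assume that the probability measures placing mass $mr_v^2$ at $f(v)$ converge weakly to a measure $\nu$ on $X$.

By Lemma 5, every finite subset of $X$ has a spanning tree of length at most 2, and so lies on a curve of length at most 4. Apply the Arzelà–Ascoli theorem along increasing finite subsets with dense union. It shows that $X$ lies on a Lipschitz curve.

Fix $\delta>0$, apply Lemma 6, and define new radii
$$r^i_v=(1+\delta)\,\phi_i(f(v))\,r_v .$$
Let $d_i$ be the shortest-path distance in $G$ for the edge lengths $((r_u^i)^p+(r_v^i)^p)^{1/p}$. The edges of the original layout have length at most $2m^{-1/2}\to0$. Since $\phi_i$ is continuous and positive, the new length of every edge $uv$ is eventually at least $\phi_i(f(u))\|f(u)-f(v)\|$. Then (8) gives
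$$|f^i(u)-f^i(v)|\le d_i(u,v)+\delta\qquad(u,v\in V).$$

Set $g^i(v)=\min_u\big(f^i(u)+d_i(u,v)\big)$. Then $(g^i,r^i)$ is a scalar $p$-layout, and $f^i-\delta\le g^i\le f^i$. By Lemma 4 and weak convergence,
$$\limsup\sum_i\operatorname{sd}(g^i)^2\le\sigma^2(1+\delta)^2\sum_i\int\phi_i^2\,d\nu\le\sigma^2(1+\delta)^3 .$$
Hence $\limsup\operatorname{sd}(f)\le\sigma(1+\delta)^{3/2}+\delta\sqrt D$. For small $\delta$ this contradicts (10). ∎

### *D. Proof of Theorem 1*

*Upper bounds.* By (6), (7) and Appendix A, each class satisfies the slab inequality with constant weights $\omega_v=\rho$. Here $\rho=2\alpha$ for $p=1$, with $\alpha$ from the column of $T$, and $\rho=\alpha$ for $p=2$, with $\alpha$ from the column of $T_+$. Apply Theorem 3 with $\varepsilon=0$, and then Lemma 1.

*The extremal networks.* Repeat the layer pattern of Table 1, and adjust the ends to obtain exactly $n$ nodes.

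- For $(1,k)$, begin and end with a single node. At each of these two nodes, glue a clique of order between $k+1$ and $2k+1$. The result is a chain of overlapping cliques of order at least $k+1$, so it is $k$-edge-connected.
- For $(1,d-1,1)$, attach at each end, by a bridge, a clique of order between $d+1$ and $2d+1$.
- For $(c)$, enlarge the last layer by fewer than $c$ nodes.

When $d$ is odd and $n$ is even, the second network can be made $d$-regular. Replace each end clique by a graph of odd order $N'$, with $d+2\le N'\le2d+1$, constructed as follows. Take the circulant with steps $1,\dots,(d-1)/2$, and add a maximum matching from the cycle with step $(N'-1)/2$. Attach the bridge at the unmatched node.

*Test layouts.* Number the layers of the periodic part $0,\dots,q$. Give the nodes of layer $i$ the radius $r_i=r_i^0\sin(\pi i/q)$, with the periodic sequence $r^0$ listed in Table 2. Give them the position $f_i$, where
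$$f_0=0,\qquad f_{i+1}=f_i+(r_i^p+r_{i+1}^p)^{1/p}.$$
Extend $f$ as a constant over each end part, with zero radii there.

| Layer sizes | $r^0$ for $p=1$ | $r^0$ for $p=2$ |
|---|---|---|
| $(1,k)$ | $(1,\,1/k)$ | $(1,0)$ |
| $(1,d-1,1)$ | $(1,\,1/(d-1),\,1)$ | $(1,0,1)$ |
| $(c)$ | $(1)$ | $(1)$ |

Table 2. Radii of the test layouts.

For one period with the radii $r^0$, let $N$ be the number of nodes, $K$ the sum of their squared radii, and $S$ the total increase of position. As $n/N\to\infty$, Riemann sums give
$$f_i=\frac{Sn}{\pi N}\Big(1-\cos\frac{\pi i}q\Big)+O(1),\qquad \|r\|^2=(1+o(1))\frac{Kn}{2N}.$$
Therefore
$$\frac{n\operatorname{sd}(f)^2}{\|r\|^2}=(1+o(1))\,\frac{S^2}{NK}\,\frac{n^2}{\pi^2}. \tag{11}$$
In all six cases, direct substitution gives $S^2/(NK)=\rho$.

Let $p=2$ and let $W$ be nonnegative and admissible. Then
$$f^T(I-W)f\le\sum_{uv}W_{uv}(r_u^2+r_v^2)\le\|r\|^2 .$$
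By (1), $T_+$ is at least the ratio (11).

Let $p=1$, and set $h=(-1)^ir_i$ on layer $i$ and $h=0$ on the end parts. The functions $f$ and $h$ have equal squared differences on every edge. For every admissible $W$ with $SLEM(W)\le1$, whatever the signs of its entries,
$$f^T(I-W)f=h^T(I-W)h\le2\|r\|^2 .$$
By (1), $T$ is at least half the ratio (11). This completes the proof. ∎

These test functions are constant on layers, so the lower bounds also hold without the edges inside layers. In particular they hold for the CR network itself.

For the chain of cliques $K_{k+1}$, give the $i$-th shared node the radius $r_i=\sin(\pi i/q)$, the value $h=(-1)^ir_i$, and the position $f_i$, where $f_{i+1}=f_i+r_i+r_{i+1}$. On the other nodes of the clique between shared nodes $i$ and $i+1$, put $r=h=0$ and $f=f_i+r_i$. The same argument applies with $N=k$, $K=1$ and $S=2$, and gives $\alpha=2/k$.

### *E. Proof of Theorem 2*

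Let $Z$ be the set of nodes that are neither joints nor neighbors of joints. Consider a slab $U$ with the random crossing of Lemma 3, and put
$$\Delta=|U|+k-\frac{k+1}4R_2\ge0 .$$
We shall prove that, for a constant $C_k\ge1$,
$$|U\cap Z|\le C_k(\Delta+1). \tag{12}$$

This suffices. It gives $R_2\le\omega(U)+4$ for the weights
$$\omega_v=\frac4{k+1}\Big(1-\frac{\mathbf1_Z(v)}{C_k}\Big).$$
If $|Z|\ge\varepsilon n$ along a subsequence, for some fixed $\varepsilon>0$, then Theorem 3 with parameter $\varepsilon/C_k$ and Lemma 1 contradict the hypothesis on $T_+$.

In the proof of (12), implied constants depend only on $k$. Set $\zeta=1/(4k)$. Call $v\in U$ *heavy* if $x_v>1-\zeta$, and *light* if $\ell_v<1+\zeta$. A light node has $x_v<(1+\zeta)/k$. Since $k\ge2$, no node is both.

For an edge in $U$ with $x_u\ge x_v$, define its *defect* as
$$\ell_u+\ell_v-(k+1)x_u\ \ge\ (1-x_u)+(\ell_v-1)\ \ge\ 0 .$$
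By (5) and Lemma 3, the expected total defect along $P$ is at most $2\Delta$. Call an edge *defective* if its defect is at least $\zeta$. The expected number of defective edges on $P$ is at most $2\Delta/\zeta$, and every other edge joins a heavy node to a light node.

By (2), the intervals of heavy nodes have disjoint interiors. List these nodes in order as $h_1,\dots,h_H$. Since $R_2$ is at most twice the expected number of edges of $P$, we have $R_2\le4H+4\Delta/\zeta$. Hence
$$(k+1)H\ge|U|-O(\Delta). \tag{13}$$

Call an index $i<H$ *regular* if the following event has probability at most $\zeta$: the crossing contains $h_i$ and $h_{i+1}$ and has a defective edge between them. At most $2\Delta/\zeta^2$ indices are irregular.

If $i$ is regular, then with probability greater than $1-3\zeta$ the crossing passes from $h_i$ to $h_{i+1}$ through a single light node. The number of light nodes that occur in this way exceeds
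$$\frac{k(1-3\zeta)}{1+\zeta}\ge k-1 .$$
Choose a set $M_i$ of $k$ of them. Each is adjacent to $h_i$ and $h_{i+1}$ and has the interval $[b_{h_i},a_{h_{i+1}}]$, whose length is at least one. In particular, the sets $M_i$ are disjoint.

By (13), the heavy nodes and the sets $M_i$ cover all but $O(\Delta+1)$ nodes of $U$. Call the remaining nodes *stray*. A stray interval has length at most $k$, while heavy intervals have length greater than $k/2$. Each stray interval therefore meets only $O(1)$ of the windows $[b_{h_{i-1}},a_{h_{i+1}}]$. So for all but $O(\Delta+1)$ indices $i$, both $i-1$ and $i$ are regular and no stray interval meets the $i$-th window.

Fix such an index. Only the nodes $h_{i-1},h_i,h_{i+1}$ and those of $M_{i-1}\cup M_i$ have intervals meeting its window. By parts 1 and 2 of Lemma 2, $M_{i-1}$ and $M_i$ are the middle nodes of two rhombuses, and they are the only neighbors of $h_i$. The intervals along any crossing cover $[0,\Lambda]$, and $I_{h_i}$ is the only interval containing its own midpoint. Thus $h_i$ separates $A$ from $B$ and is a joint.

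All but $O(\Delta+1)$ nodes of $U$ therefore lie outside $Z$. This proves (12). ∎

## V. CONCLUSION

For fixed symmetric weights, the worst optimal relaxation time has been determined to leading order under prescribed edge connectivity, minimum degree or vertex connectivity, in the ranges of Theorem 1. Chains of rhombuses, joined at nodes or by bridges, are asymptotically extremal for the first two constraints. For nonnegative weights and fixed edge connectivity at least two, the rhombus structure is forced on all but $o(n)$ nodes.

Allowing negative entries improves the worst case by the factor $2k/(k+1)$ under edge connectivity. It gives no leading-order improvement of the worst case under vertex connectivity.

The compactness argument gives no explicit rate for the $o(1)$ terms, and the exact extremal network for a given finite $n$ is not determined here. For $d$-regular networks of a fixed even degree, which have no bridges, Theorem 1 gives only upper bounds.

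## APPENDIX A

(Slab inequalities for minimum degree at least $d\ge3$)

We keep the notation of Section IV-A.

**The case $p=2$.** Let $v_1,\dots,v_l$ be a crossing with the fewest nodes. If $l\le4$, then (4) holds with $R=0$, so assume $l\ge5$. Each interior node has at least $d-2$ neighbors off the path, all in $U$. Two path nodes whose indices differ by at least three have no common neighbor in $U$.

Starting from $i=2$, and as long as $i+3\le l$, form a block with first node $v_i$:

- If $v_i$ and $v_{i+2}$ have a common neighbor $z$ off the path, form the *long block* $\{v_i,v_{i+1},z,v_{i+2}\}$ and continue from $i+3$.
- Otherwise form the *short block* $\{v_i,v_{i+1}\}$ and continue from $i+2$.

The first nodes of the blocks have disjoint off-path neighborhoods. If there are $n_L$ long and $n_S$ short blocks, then $(d+1)n_L+dn_S\le|U|$.

Assign conductance $\sqrt2-1$ to the path edge following each block, and $2-\sqrt2$ to the edge of each short block. Assign $(2-\sqrt2)/2$ to each edge of the four-cycle $v_iv_{i+1}v_{i+2}z$ of a long block. The total conductance at every node is at most one, so $g$ has energy at most $\sum_Ur_v^2$ in this circuit. The effective resistance of the circuit is
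$$R=(3+2\sqrt2)\,n_L+\Big(2+\frac32\sqrt2\Big)n_S\le\frac{3+2\sqrt2}{d+1}\,|U|,$$
because $2+\frac32\sqrt2\le\frac34(3+2\sqrt2)$ and $d/(d+1)\ge3/4$. At most five further edges connect the two ends of the circuit to $A$ and $B$. This proves (4).

**The case $p=1$.** Apply Lemma 2 with $\lambda(x)=x$, so that $R_1=4\Lambda$. Put
$$\eta=\frac1{d-1},\qquad \theta=\frac{2+\eta}{d+1}=\frac{2d-1}{d^2-1}.$$
We must show that $\Lambda\le\theta|U|+4$. This follows by iterating the next claim from $y=0$.

*Claim.* For every $y\in[0,\Lambda-4]$ there is $y'\in(y+\frac12,\,y+3]$ such that at least $(y'-y)/\theta$ nodes have $a_v\in(y,y']$.

We use two consequences of Lemma 2.

- By (2), intervals containing a common nondegenerate segment have total length at most one. The same holds for intervals with a common left endpoint, or a common right endpoint.
- If $I_u$ has length one, part 4 of the lemma and (2) show that no other interval meets its interior. Every neighbor of $u$ in $U$ then ends at $a_u$ or starts at $b_u$. If $b_u<\Lambda$, the intervals starting at $b_u$ have total length one.

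To prove the claim, translate the coordinates so that $y=0$. A node $z$ with $a_z>0$ and $b_z\le3$ has all its neighbors in $U$. Its closed neighborhood contains at least $d+1$ nodes, all starting at or before $b_z$. At most $1/a_z$ of them start at or before zero. Since $\theta d\ge7/4$ and $\theta(d+1)=2+\eta$, we can take $y'=b_z$ in either of the following situations:
$$\text{(a)}\ \ a_z>\tfrac12,\ b_z\le\tfrac74;\qquad\qquad\text{(b)}\ \ a_z>1,\ b_z\le2+\eta .$$

Assume that neither occurs. The intervals with $a_v\le1<b_v$ have total length one. If there were at least two, the shortest would satisfy (a). Hence there is exactly one, say $I_u=[\xi,\xi+1]$ with $0<\xi\le1$.

*Suppose $\xi>1/2$.* Then $\xi>3/4$, since (a) fails for $u$. If no neighbor of $u$ starts at or before zero, take $y'=\xi+1$. Otherwise some neighbor contains $[0,\xi]$ and ends at $\xi$. Any other interval ending at $\xi$ would have length less than $1/4$ and would satisfy (a). So at least $d-1$ neighbors of $u$ start at $\xi+1$. The shortest of them satisfies (b), a contradiction.

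*Suppose $\xi\le1/2$.* An interval starting at $\xi+1$ with length at most $1/2$ would satisfy (b). Thus exactly one interval starts there, namely $I_v=[\xi+1,\xi+2]$. It follows that at least $d-1$ neighbors of $u$ end at $\xi$, and at least $d-1$ neighbors of $v$ start at $\xi+2$. Let $z$ be the shortest of the latter, and take
$$y'=b_z\le\xi+2+\eta\le3 .$$

The nodes starting in $(0,y']$ include three disjoint groups: the closed neighborhood of $z$, the node $u$, and all but at most $1/\xi$ of the neighbors of $u$ that end at $\xi$. Their number is at least
$$d+1+\max(1,\,d-1/\xi).$$
It remains to check that $\xi\le\theta\max(1,d-1/\xi)$. This is clear if $\xi\le\theta$. Otherwise $1/\xi<1/\theta\le(d+1)/2$, and
$$\theta\Big(d-\frac1\xi\Big)\ge\frac2{d+1}\cdot\frac{d-1}2\ge\frac12\ge\xi .$$
The claim is proved. ∎

## REFERENCES

[1] L. Xiao and S. Boyd, "Fast linear iterations for distributed averaging," *Systems & Control Letters*, vol. 53, 2004.

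[2] S. Boyd, P. Diaconis and L. Xiao, "Fastest mixing Markov chain on a graph," *SIAM Review*, vol. 46, 2004.

[3] S. Boyd, P. Diaconis, J. Sun and L. Xiao, "Fastest mixing Markov chain on a path," *American Mathematical Monthly*, vol. 113, 2006.

[4] S. Jafarizadeh, "Fastest distributed consensus averaging problem on chain of rhombus networks," arXiv:1006.3537, 2010.

[5] A. Olshevsky and J. N. Tsitsiklis, "Convergence speed in distributed consensus and averaging," *SIAM Journal on Control and Optimization*, vol. 48, 2009.

[6] A. Olshevsky, "Linear time average consensus on fixed graphs and implications for decentralized optimization and multi-agent control," arXiv:1411.4186, 2014.

[7] S. Olesker-Taylor and L. Zanetti, "Geometric bounds on the fastest mixing Markov chain," *Probability Theory and Related Fields*, 2024; arXiv:2111.05816.

[8] M. Fiedler, "Algebraic connectivity of graphs," *Czechoslovak Mathematical Journal*, vol. 23, 1973.

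[9] G. Berkolaiko, J. B. Kennedy, P. Kurasov and D. Mugnolo, "Edge connectivity and the spectral gap of combinatorial and quantum graphs," *Journal of Physics A*, vol. 50, 2017.

[10] D. Aldous and J. A. Fill, *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph, 2002.

[11] M. Abdi, E. Ghorbani and W. Imrich, "Regular graphs with minimum spectral gap," *European Journal of Combinatorics*, vol. 95, 2021.

[12] M. Abdi and E. Ghorbani, "Minimum algebraic connectivity and maximum diameter: Aldous–Fill and Guiduli–Mohar conjectures," *Journal of Combinatorial Theory, Series B*, vol. 167, 2024.

[13] M. Beckmann, C. B. McGuire and C. B. Winsten, *Studies in the Economics of Transportation*, Yale University Press, 1956.

[14] O. Schramm, "Square tilings with prescribed combinatorics," *Israel Journal of Mathematics*, vol. 84, 1993.

[15] S. Even and R. E. Tarjan, "Network flow and testing graph connectivity," *SIAM Journal on Computing*, vol. 4, 1975.

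[16] D. R. Karger and M. S. Levine, "Finding maximum flows in undirected graphs seems easier than bipartite matching," *Proc. ACM STOC*, 1998.

[17] M. Jünger and W. Pulleyblank, "New primal and dual matching heuristics," *Algorithmica*, vol. 13, 1995.

[18] J. Cheeger, "Differentiability of Lipschitz functions on metric measure spaces," *Geometric and Functional Analysis*, vol. 9, 1999.

[19] S. Roch, "Bounding fastest mixing," *Electronic Communications in Probability*, vol. 10, 2005.

[20] L. C. Evans and R. F. Gariepy, *Measure Theory and Fine Properties of Functions*, CRC Press, 1992.

[21] W. Rudin, *Real and Complex Analysis*, 3rd ed., McGraw-Hill, 1987.
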